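\documentclass{amsart}
\usepackage{a4wide,amssymb}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\ph{\varphi}
\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The Least Possible Channel Fragmentation in Dynamic Spectrum Access Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A dynamic spectrum access system can admit a request as soon as enough bandwidth is free, by spreading its channel over several gaps. We ask how few fragments per channel any allocation algorithm can achieve. We use the model of Coffman, Robert, Simatos, Tarumi and Zussman: a first-come-first-served queue never empties, sizes are uniform on $(0,\alpha]$, residence times are exponential and unknown to the allocator, and channels are never moved. The three algorithms simulated by these authors use on the order of $1/\alpha$ fragments per channel. We prove that, for small $\alpha$, the best long-run mean over all online algorithms is
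\[ \exp\sqrt{2\ln\ph\,\ln(1/\alpha)}, \]
up to a factor polynomial in $\ln(1/\alpha)$, where $\ph$ is the golden ratio. An explicit deterministic algorithm attains this bound. Even an algorithm that knows all future request sizes needs $\exp(c\sqrt{\ln(1/\alpha)})$ fragments per channel, for some $c>0$.
\end{abstract}

\maketitle

\section{Introduction}

A radio that transmits on non-contiguous sub-channels can use free spectrum wherever it lies. No request then has to wait for a large enough gap. The cost is that each channel consists of many fragments, all of which must be maintained. Linked-list storage allocation faces the same trade-off.

Coffman, Robert, Simatos, Tarumi and Zussman \cite{CRSTZ} introduced a stochastic model of this process at full load. They proved that the mean number of fragments stays bounded in time. They also simulated three rules for scanning the gaps. When the largest request is a fraction $\alpha$ of the spectrum, each rule gave a number of fragments per channel roughly linear in $1/\alpha$. They proposed the design of better-fitting algorithms as a direction for research.

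This leaves open how much of the fragmentation is due to the algorithm and how much is forced by the traffic. The present paper answers that question, up to logarithmic factors, in their model.

\subsection*{Main Results}
Write $M=1/\alpha$ and $\ph=(1+\sqrt5)/2$. For sizes uniform on $(0,\alpha]$, exponential residence times and large $M$, the least long-run mean number of fragments per channel over all online algorithms is
\[ (\ln M)^{O(1)}\exp\sqrt{2\ln\ph\,\ln M}, \]
where the $O(1)$ may have either sign (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Thus fragmentation can be made smaller than every power of $M$, with no loss of throughput and no relocation. It cannot be made polylogarithmic. This impossibility persists when the allocator knows the sizes of all future requests (Theorem~\ref{thm:look}).

The formula has the following informal explanation. An interval of length $\delta$ must be cut if the sets that successively hold it shrink below $\delta$. Splitting a free set of size $s$ takes one coincidence of probability about $s$, namely a small request. Splitting a channel of size $s$ takes two, since the channel must also leave when little else is free. The splits hardest to evade therefore have proportions $x$ and $x^2$ with $x+x^2=1$, so $x=1/\ph$. A chain of such splits reaches size $\delta$ with probability about $\exp(-\ln^2\delta/(2\ln\ph))$. A cut takes about $M$ residence times to disappear, so the critical $\delta$ makes this probability $1/M$.

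The optimal algorithm works like a cashier. It divides the spectrum into cells of geometrically decreasing lengths and pays each request almost entirely in existing pieces. Small channels receive more than their proportional share of small change, so that they can be split again when they leave. A new cut inside a cell is then needed at only $O(1/M)$ of the admissions.

The results are asymptotic. The logarithmic factor in the upper bound is large, and no advantage is claimed at practical values of $\alpha$.

\subsection*{Related Work}
The closest work is \cite{CRSTZ}, which has a journal version \cite{CRSTZ2}. The process of channel sizes, with positions ignored, was studied by Kipnis and Robert \cite{KR}. The 50\% rule of \cite{CRSTZ}, an analogue of Knuth's \cite{Knuth}, balances the creation and removal of boundaries between fragments. Lemmas~\ref{lem:heal} and~\ref{lem:slow} below develop that idea for arbitrary algorithms. We know of no earlier determination of the optimal fragmentation in this model.

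Bender et al.\ \cite{BCF} study request fragmentation under adversarial input. With $k\ge2$ fragments per request in aggregate, and peak volume at most $\overline M$, they show that the optimal competitive ratio for space is $\Theta(\log_k\log\overline M)$. Their allocators may use more space than the live requests occupy, whereas here no spare space is allowed. Another line of work keeps objects contiguous and pays for moving them \cite{FKSW,Jin}.

Two standard tools enter Lemma~\ref{lem:mix}: the decay of a quadratic potential under random pairwise averaging \cite{BGPS}, and the comparison of a rounded balancing process with an ideal one \cite{RSW}. The proofs below are self-contained.

\subsection*{Organization of the Paper}
Section~\ref{sec:model} defines the model. Section~\ref{sec:basic} gives estimates valid for all online algorithms. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:perf} analyzes it. Section~\ref{sec:conc} lists open questions. One calculus lemma is proved in the appendix.

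\section{The Model}\label{sec:model}

\subsection*{System Model}
We rescale the spectrum to $[0,M]$, so that the request sizes $U_1,U_2,\dots$ are independent and uniform on $(0,1]$. Requests are served in order. The request at the head of the queue is admitted as soon as the total free bandwidth is at least its size. It receives a \emph{channel}, which is a finite union of free intervals whose total length equals its size. Endpoints are ignored throughout. The maximal intervals of a channel are its \emph{fragments}. A channel stays fixed for an independent exponential time of mean one and is then released.

An algorithm chooses the channels. It is \emph{online} if the choice for request $n$ depends only on $U_n$, the past and private randomness. The three scanning rules of \cite{CRSTZ} are online. An algorithm \emph{with look-ahead} may also use the whole sequence $(U_i)$. Neither kind knows the residence times. Admission and departure times do not depend on the algorithm, so all algorithms have the same throughput.

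\subsection*{Notation and Probability Model}
The set of free points is the \emph{pool}. A \emph{block} is either a channel or the pool. We index time by admissions. By the memoryless property, \emph{step} $n$ runs as follows.
\begin{enumerate}
\item The size $U_n$ is revealed.
\item Channels join the pool in a uniformly random order, independent of $U_n$, until the pool has length at least $U_n$. The result is the \emph{merged pool}.
\item The algorithm splits the merged pool into channel $n$ and the new pool.
\end{enumerate}
\emph{Time} $n$ is the end of step $n$, and $\F_n$ is the history up to then. At time $n$ the pool has length $V_n$, and there are $R_n$ channels with $F_n$ fragments in all. Let $D_n$ be the set of channels that leave in step $n$. Let $D_n^*\supseteq D_n$ be the set that would leave if $U_n$ were $1$; it is independent of $U_n$ given $\F_{n-1}$.

The initial state is arbitrary, subject to $V_0\le1$ and $\E F_0<\infty$. Filling an empty spectrum from left to right leads to such a state. If $D_n\ne\emptyset$, the last channel to leave has size greater than $V_n$. Hence $V_n\le1$ always, and merged pools have length at most $2$.

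\begin{defi}
Let $N_i$ be the number of fragments of channel $i$. The \emph{lower and upper costs} $\underline N$ and $\overline N$ of an algorithm are the $\liminf$ and $\limsup$ of $n^{-1}\sum_{i=1}^n\E N_i$.
\end{defi}

Throughout, $M$ is sufficiently large,
\[ \Lambda=\ln M,\qquad K=\sqrt{2\Lambda\ln\ph}, \]
and $c,C$ are positive absolute constants that may change from line to line. A sequence of events indexed by $n$ is \emph{negligible} if the $\limsup$ of its probabilities is $O(M^{-j})$ for every fixed $j$.

\section{Numbers of Channels and Cuts}\label{sec:basic}

In this section the algorithm is any online algorithm.

\begin{lemma}\label{lem:dep}
Conditionally on $\F_{n-1}$, the following hold.
\begin{enumerate}
\item[(a)] A given channel is in $D_n^*$ with probability at most $C/M$. Two given channels are both in $D_n^*$ with probability at most $C/M^2$.
\item[(b)] For $0<y\le1$, the channels that precede a given channel in the order have total size less than $y$ with probability at least $y/(4M)$.
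\item[(c)] $V_n$ has a density bounded by $CR_{n-1}/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Generate the order by independent uniform clocks on $[0,1]$. Let $\Sigma(\tau)$ be the total size of the channels with clock at most $\tau$, excluding the one or two given channels. Since $1-e^{-s}\ge s/2$ on $[0,1]$,
\[ \P(\Sigma(\tau)<1)\le e\,\E e^{-\Sigma(\tau)}\le e^{1-\tau(M-3)/2}. \]
Integrating against $d\tau$ and $2\tau\,d\tau$ gives (a). For (b), the given clock is at most $y/(2M)$ with probability $y/(2M)$, and $\P(\Sigma(y/(2M))<y)\ge1/2$ by Markov's inequality. For (c), given the order, $V_n+U_n$ takes one of at most $1+|D_n^*|$ values. Now use (a) and $R_{n-1}\ge M-1$.
\end{proof}

If $V_n\le3/4$, a given channel leaves at the next step with probability at least $c/M$: use (b) with $y=1/8$, together with $U_{n+1}>7/8$. If $V_n>3/4$, then $U_{n+1}\in(1/4,1/2)$ gives $V_{n+1}\le3/4$. Therefore
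\begin{equation}\label{eq:life}
\P(\text{a given channel is still present at time }n+t\mid\F_n)\le Ce^{-ct/M}.
\end{equation}
It follows that $\limsup\E R_n\le CM$. It also follows that, outside a negligible event, all channels present at time $n$ were admitted in the last $\lfloor M\Lambda^2\rfloor$ steps. In particular $\{R_n>M\Lambda^2\}$ is negligible.

In the other direction, (a) provides an even integer $T$ with $cM\le T\le M-1$ such that any channel survives the next $T$ steps with conditional probability at least $1/2$.

\begin{lemma}\label{lem:tag}
For a channel present at time $n$ and $0<y\le1$,
\[ \sum_{m=n}^{n+T-1}\P(\text{it is present at time }m,\ V_m\le y\mid\F_n)\ge cyM. \]
\end{lemma}

\begin{proof}
If $V_m>y$, then $U_{m+1}\in[V_m-y,V_m]$ has probability $y$. In that event no channel leaves and $V_{m+1}\le y$. So any two consecutive terms add up to at least $y/2$.
\end{proof}

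\begin{defi}
A point $x\in(0,M)$ is a \emph{cut} if its two sides lie in different blocks. It is \emph{open} in a step if both sides lie in the merged pool. A step \emph{creates} the cut $x$ if $x$ is open in that step and is a cut at its end.
\end{defi}

\begin{lemma}\label{lem:heal}
Given $\F_n$, the probability that $x$ is open in none of the next $t$ steps is at most $Ce^{-ct/M^2}$.
\end{lemma}

\begin{proof}
It suffices to show that, from any state, $x$ is open within $2T+2$ steps with probability at least $c/M$. We distinguish cases according to the left side of $x$.

\emph{First case: it is free and $V_n\le3/4$.} Either the right side is free, or its channel leaves at the next step with probability at least $c/M$.

\emph{Second case: it is in a channel of size at most $1/2$.} Suppose that this channel is present at time $m$ and that $V_m\le1/4$. If the right side is in another channel, consider the following event. We have $U_{m+1}>7/8$; the two clocks are at most $1/(16M)$, the left one being smaller; and the other channels with clocks at most $1/(16M)$ have total size less than $1/8$. This event has probability at least $c/M^2$, and it makes both channels leave. If the right side is free or in the same channel, Lemma~\ref{lem:dep}(b) gives a larger probability that the left channel leaves and $x$ is open. These events are disjoint for different $m$, so Lemma~\ref{lem:tag} gives the bound $c/M$.

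\emph{Third case: it is free and $V_n>3/4$.} A request in $(1/4,1/2)$ leads to one of the first two cases.

\emph{Fourth case: it is in a larger channel.} Apply Lemmas~\ref{lem:tag} and~\ref{lem:dep}(b) with $y=1/8$. With probability at least $c$, the channel leaves within $T$ steps, in a step whose request lies in $(1/4,1/2)$. This leads to one of the first three cases.
\end{proof}

A cut present at time $n$ was created in the last step in which it was open, unless it dates from time $0$. So Lemma~\ref{lem:heal} gives, for any fixed set $A\subseteq(0,M)$,
\begin{equation}\label{eq:cuts}
\limsup_n\E(\text{cuts in $A$ at time }n)\le CM^2\limsup_n\E(\text{cuts in $A$ created in step }n).
\end{equation}

\section{Lower Bounds}\label{sec:lower}

This section proves the following two results.

\begin{theorem}\label{thm:lower}
For large $M$, every online algorithm has $\underline N\ge e^K\Lambda^{-C}$.
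\end{theorem}

\begin{theorem}\label{thm:look}
For large $M$, every algorithm with look-ahead has $\underline N\ge e^{c\sqrt\Lambda}$.
\end{theorem}

We first show that broken intervals are reassembled slowly. We then show that the traffic breaks them faster than that.

Under look-ahead we use the filtration $\F_n'$ generated by $\F_n$ and all the sizes. Lemma~\ref{lem:dep}(a) and the defining property of $T$ hold for $\F_n'$, with the same proofs. Unconditional statements about $V_n$, $R_n$ and lifetimes also remain valid, because these quantities do not depend on the algorithm.

\subsection*{A Criterion for Heavy Fragmentation}
Let $10\le\kappa\le K$, $\delta=e^{-\kappa}$ and $T'=\lceil4\kappa M\rceil$. Fix a family $\mathcal I$ of $\lfloor M/\delta\rfloor$ disjoint intervals of length $\delta$. A block \emph{dominates} $I\in\mathcal I$ if it contains more than three quarters of $I$.

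Let $W_n$ count the intervals contained in a single channel at time $n$. Let $Z_n$ count those among them that are undominated at some time in $(n,n+T']$. Fix $C_0$ with $\limsup\P(R_n>C_0M)\le1/8$.

\begin{lemma}\label{lem:slow}
Consider any algorithm, with or without look-ahead. Suppose that $\pi\ge K^2/M$ and
\[ \E Z_n\ge\pi\,\E(W_n;R_n\le C_0M)-1\quad\text{for all }n. \]
Then $\underline N\ge c/(\delta\Lambda^2)$.
\end{lemma}

\begin{proof}
For a block $B$ put $x_{B,I}=|B\cap I|/\delta$, and let $Q=\sum_{I,B}x_{B,I}^2\in[0,|\mathcal I|]$. The contribution of each $I$ rises at merges and falls at splits. By Lemma~\ref{lem:dep}(a), the merges of one step raise it on average by at most $Cx_{\mathrm{pool},I}/M+C/M^2$. Since $\sum_Ix_{\mathrm{pool},I}\le1/\delta$, they raise $Q$ on average by at most $C/(M\delta)$. As $Q$ is bounded, the long-run mean decrease per step due to splits obeys the same bound.

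An interval counted by $Z_n$ has a contribution that falls from $1$ to at most $3/4$. So the splits in $(n,n+T']$ lower $Q$ by at least $Z_n/4$ in total. The upper time average of $\E Z_n$ is therefore at most $CT'/(M\delta)\le CK/\delta$. By hypothesis, that of $\E W_n$ is at most $CM/(K\delta)+|\mathcal I|/8\le|\mathcal I|/4$.

At most $1/\delta\le|\mathcal I|/4$ intervals lie in the pool. So, on average, at least half of the intervals have an endpoint of a fragment in their interior. Outside a negligible event, the number of such intervals at time $n$ is at most $2\sum N_i$, summed over the last $\lfloor M\Lambda^2\rfloor$ admissions. It never exceeds $|\mathcal I|$. Averaging over $n$ gives $2M\Lambda^2\underline N\ge|\mathcal I|/4$.
\end{proof}

\subsection*{Breaking an Interval}
\begin{lemma}\label{lem:grind}
Let the algorithm be online. Suppose that $I$ lies in a channel at time $n$ and that $R_n\le C_0M$. Then $I$ is undominated at some time in $(n,n+T']$ with conditional probability at least
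\[ \exp\Bigl(-\frac{\kappa^2}{2\ln\ph}-C\kappa\ln\kappa\Bigr). \]
\end{lemma}

\begin{proof}
Put $\varepsilon=1/\kappa$, $\lambda=\ph^{-1}+\varepsilon$ and $s_j=\lambda^j$. Let $J$ be the least integer with $s_J\le\delta/2$. Then $J\le\kappa/\ln\ph+C$ and $J+1\le4\kappa$.

A dominating block has size in $(s_{j+1},s_j]$ for some $0\le j<J$. We say that $I$ is at \emph{stage} $j$ if this block is the pool, and at stage $j-1$ if it is a channel. The interval
\[ A_j=[\ph^{-2}s_j,\ s_{j+2}] \]
has length at least $\varepsilon s_j$ and lies in $(\varepsilon s_j,s_{j+1})$. Suppose that a request in $A_j$ is served from a merged pool of length at most $(1+\varepsilon)s_j$. The new channel has size at most $s_{j+2}$. Since $1-\ph^{-2}=\ph^{-1}$, the new pool has length at most $s_{j+1}$. If the merged pool dominated $I$, then afterwards $I$ is undominated or at stage at least $j+1$, whatever the algorithm does. We bring this about by one of two moves.

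If the dominating block is the pool, we ask that the next request lie in $A_j$. No channel leaves, and the probability is at least $\varepsilon s_j$.

If it is a channel, we ask that at some time $m$ among the next $T$ the channel be present, $V_m\le\varepsilon s_j$, $U_{m+1}\in A_j$, and the channel be first in the order. It then leaves, and it is the only one to do so. These events are disjoint for different $m$. Until time $n+T'$ there are at most $C\kappa M$ channels, since each step adds at most one. By Lemma~\ref{lem:tag} the move has probability at least $c\varepsilon^3s_j^2$.

Put $\beta_i=c\varepsilon^3s_{i+1}\le1$. From stage $i$, a pool move has probability at least $\beta_i$ and gains at least one stage. A channel move has probability at least $\beta_i\beta_{i+1}$ and gains at least two. After at most $J+1$ moves, each of at most $T$ steps, $I$ is undominated. Applying these bounds at the successive stopping times, the total probability is at least
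\[ \prod_{i=-1}^{J-1}\beta_i\ge(c\varepsilon^3)^{J+1}\ph^{-J(J+1)/2}, \]
which gives the claim.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}
Take $\kappa=K-C_1\ln K$ with $C_1$ a large constant. Since $K^2/(2\ln\ph)=\Lambda$, the probability in Lemma~\ref{lem:grind} is at least $K^2/M$. Lemma~\ref{lem:slow} gives $\underline N\ge ce^KK^{-C_1}\Lambda^{-2}$. \qed

\subsection*{Proof of Theorem~\ref{thm:look}}
Take $\kappa=c_1\sqrt\Lambda$ with $c_1$ a small constant, and put $\eta=\delta/10$. Let $s$ range over the multiples of $\eta$ in $[\delta/2,1]$. Call time $m$ an \emph{$s$-opportunity} if
\[ V_m\le\eta,\qquad U_{m+1}\in[0.4s,0.6s],\qquad U_{m+1}+U_{m+2}\in[s-\eta,s]. \]
Given the sizes and departures up to time $m$, one of $m$ and $m+1$ is an $s$-opportunity with probability at least $c\delta^3$, as in Lemma~\ref{lem:tag}. Group the steps in threes and apply the Chernoff bound. Outside an event $\mathcal B$ of probability at most $1/|\mathcal I|$, every window of $T$ consecutive times starting in $[n,n+T']$ contains at least $c\delta^3M$ $s$-opportunities for every $s$.

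Assume $R_n\le C_0M$. Suppose that at a stopping time $\sigma\le n+T'-T$ a channel of size $s'\in[s,s+\eta)$ dominates $I$. A \emph{move} occurs if, at an $s$-opportunity in $[\sigma,\sigma+T)$, this channel is present and is first in the next order. It then leaves, and two requests of size at most $0.6s$ are admitted with no further departure. The remaining pool is shorter than $3\eta$. So $I$ is now undominated, or dominated by a channel of size at most $0.6s'$.

The channel survives the window with conditional probability at least $1/2$. Hence
\[ \P(\text{move}\mid\F'_\sigma)\ge\frac{c\delta^3M}{C\kappa M}\Bigl(\frac12-\P(\mathcal B\mid\F'_\sigma)\Bigr), \]
and so $\P(\text{move or }\mathcal B\mid\F'_\sigma)\ge c\delta^3/\kappa$. At most $4\kappa$ moves make $I$ undominated. By induction on the number of moves, this happens or $\mathcal B$ occurs with conditional probability at least $\pi=(c\delta^3/\kappa)^{4\kappa}$. For small $c_1$ we have $\pi\ge M^{-1/2}$. Summing over $I$ and subtracting $|\mathcal I|\P(\mathcal B)\le1$ verifies the hypothesis of Lemma~\ref{lem:slow}. \qed

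\section{The Algorithm}\label{sec:alg}

\subsection*{Zones and Reserves}
Set
\[ a=\Lambda^{-20},\quad k=12a^{-3}e^K,\quad L=\lceil20\log_2M\rceil,\quad \delta_\ell=2^{-\ell}/k,\quad \omega=M^{-10},\quad M'=M-\omega. \]
For $0\le\ell<L$, \emph{zone} $\ell$ is $(2^{-\ell-1}M',2^{-\ell}M']$. Zone $L$ is $(0,2^{-L}M']$. Each zone is divided into $\lceil kM\rceil$ equal \emph{cells}, so the cells of zone $\ell$ have length at most $\delta_\ell$. A \emph{piece} is a maximal free subinterval of a cell.

The interval $(M',M]$ is the \emph{annex}. It contains $\lfloor M^{10}\rfloor$ disjoint \emph{slots} of length $M^{-20}\ge\delta_L$, which absorb rounding errors. The annex counts as free bandwidth for admission, like any other part of the spectrum.

\begin{defi}
For a set $B$ and $0\le\ell\le L$, let
\[ f_\ell(B)=|B\cap[0,2^{-\ell}M']|,\qquad m_\ell(B)=2^\ell f_\ell(B). \]
The \emph{mass} of $B$ is $s(B)=f_0(B)$, which differs from its length by at most $\omega$. Its \emph{reserve} is
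\[ r(B)=\min\{m_\ell(B):f_\ell(B)<s(B)\},\qquad\min\emptyset=\infty. \]
\end{defi}

The reserve measures how much small change $B$ holds at its worst scale. For $s(B)>0$, the inequality $r(B)\ge d\,s(B)$ holds if and only if $f_\ell(B)\ge s(B)\min(1,2^{-\ell}d)$ for all $\ell$. Hence
\begin{equation}\label{eq:union}
\text{the property $r(B)\ge d\,s(B)$ is preserved by disjoint unions.}
\end{equation}

The reserve that the algorithm aims at, for a block of mass $s$, is $a\Gamma(s)$. Here
\[ \Gamma(s)=s\exp\Bigl(\frac{\ln^2(a/s)}{2K}\Bigr)\qquad\text{for }ae^{2-K}\le s\le ae^{-2}, \]
and $\Gamma$ is extended to $[0,\infty)$ by its tangent lines at the two ends. Put
\[ q=K/\ln\ph,\qquad w(s)=\min(e^K,\max(1,a/s)), \]
so that $e^{qK/2}=M$ and $\int_0^aw=a(K+1)$.

\begin{lemma}\label{lem:Gamma}
The function $\Gamma$ is increasing and concave, $\Gamma'\le e^{K/2}$, and $\Gamma(s)/s$ is decreasing. For some $\gamma\in[1/2,1]$,
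\[ \gamma(s+ae^{-K/2})\le\Gamma(s)\le\gamma(s+a). \]
Moreover, for $j=1,2$,
\begin{equation}\label{eq:loss}
\Bigl(\frac{\ph^j\Gamma(s)}{\Gamma(\ph^js)}\Bigr)^q\le\bigl(e^2w(s)\bigr)^j.
\end{equation}
\end{lemma}

The proof is in the appendix. Since $\ph^{-2}+\ph^{-1}=1$, concavity gives
\begin{equation}\label{eq:jensen}
\ph^{-2}\Gamma(\ph^2u)+\ph^{-1}\Gamma(\ph v)\le\Gamma(u+v).
\end{equation}

\subsection*{The Allocation Rule}
Let $P$ be the merged pool of step $n$. Write $S=S_n=s(P)$ and $f_\ell=f_\ell(P)$, with $f_{L+1}=0$. Put $u=U_n$ and $v=S-u$. The step is \emph{faulty} if $S<u$ or if no slot is entirely free. Otherwise define the \emph{deficiency}
\[ \rho_n=a\Gamma(S)/r(P). \]
The step is \emph{ordinary} if it is not faulty and $\rho_n\le e^{K/2}$.

\smallskip
\noindent\textbf{Ordinary steps.} Let
\[ p=\frac{\ph^{-2}\Gamma(\ph^2u)}{\ph^{-2}\Gamma(\ph^2u)+\ph^{-1}\Gamma(\ph v)},\qquad p'=1-p. \]
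Visit the zones $\ell=0,\dots,L$ in turn. In zone $\ell$, take whole pieces from left to right. Stop before the first piece that would bring the unmet demand below $pf_{\ell+1}$. After zone $L$, place the unmet demand at the left end of the first free slot.

\smallskip
\noindent\textbf{Other steps.} Take the leftmost fraction $\min(1,u/S)$ of the free part of every zone. If $S<u$, take the remainder from the leftmost free part of the annex. Such a channel is said to \emph{overflow}.

\smallskip
The rule is deterministic, and it depends only on $M$, the current gaps and $U_n$. Write $B_1$ for the new pool and $B_2$ for the new channel.

\begin{lemma}\label{lem:split}
In an ordinary step the final unmet demand is less than $\delta_L$, so it fits in a slot. For $j=1,2$ and $0\le\ell\le L$,
\[ f_\ell(B_j)\ge\min\bigl(s(B_j),(1-a)^2g_jf_\ell\bigr),\qquad\text{where }g_j=\frac{\Gamma(\ph^js(B_j))}{\ph^j\Gamma(S)}. \]
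\end{lemma}

\begin{proof}
By \eqref{eq:jensen}, $\min(p,p')\ge\ph^{-2}\Gamma(0)/\Gamma(S)$. Since $\rho_n\le e^{K/2}$,
\begin{equation}\label{eq:enough}
\min(p,p')\,r(P)\ge a^2e^{-K}/6=2/(ak).
\end{equation}
Let $u_\ell$ be the unmet demand on entering zone $\ell$, and let $v_\ell=f_\ell-u_\ell$. Thus $u_0=u$ and $v_0=v$.

Fix $\ell<L$. If no piece of zone $\ell$ is taken, then $u_{\ell+1}=u_\ell$. Otherwise $u_{\ell+1}\ge pf_{\ell+1}$. If no piece is refused, then $v_{\ell+1}=v_\ell$. Otherwise $v_{\ell+1}>p'f_{\ell+1}-\delta_\ell$. In this last case $f_{\ell+1}<S$, so \eqref{eq:enough} gives $p'f_{\ell+1}\ge\delta_\ell/a$. By induction,
\[ u_\ell\ge\min(u,pf_\ell),\qquad v_\ell\ge\min(v,(1-a)p'f_\ell)\qquad(0\le\ell\le L). \]
In particular $u_L\le f_L$, so the demand $h$ left after zone $L$ lies in $[0,\delta_L)$.

We have $f_\ell(B_2)=u_\ell-h$ and $f_\ell(B_1)=v_\ell+h$. If $f_L=S$, then $f_\ell(B_2)=s(B_2)$. Otherwise \eqref{eq:enough} gives $h\le apf_L\le apf_\ell$. In both cases
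\[ f_\ell(B_2)\ge\min(s(B_2),(1-a)pf_\ell),\qquad f_\ell(B_1)\ge\min(s(B_1),(1-a)p'f_\ell). \]
Finally, \eqref{eq:jensen} gives $p\ge g_2$ and $p'\ge\Gamma(\ph v)/(\ph\Gamma(S))\ge(1-a)g_1$. The last inequality uses $h\le M^{-20}$, $\Gamma'\le e^{K/2}$ and $\Gamma\ge ae^{-K/2}/2$.
\end{proof}

We record two consequences. First, $f_\ell(B_j)<s(B_j)$ implies $f_\ell<S$. So in an ordinary step
\begin{equation}\label{eq:reserve}
r(B_j)\ge(1-a)^2\,\frac a{\rho_n}\,\ph^{-j}\Gamma(\ph^js(B_j)).
\end{equation}
Second, $g_j\ge s(B_j)/(S+a)$ by Lemma~\ref{lem:Gamma}. So every step with $S>0$ is nearly proportional:
\begin{equation}\label{eq:prop}
m_\ell(B_j)\ge(1-\varepsilon_n)\frac{s(B_j)}S\,m_\ell(P).
\end{equation}
Here $\varepsilon_n=\min(1,5a/S)$ in ordinary steps and $\varepsilon_n=0$ in the others. In all steps, $\varepsilon_nS\le5a$ and $\varepsilon_n\le\min(1,5a/U_n)$.

\section{Performance of the Algorithm}\label{sec:perf}

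\begin{theorem}\label{thm:upper}
For large $M$, the online algorithm of Section~\ref{sec:alg} satisfies
\[ \limsup_n\E F_n\le CM\Lambda^{61}e^K\qquad\text{and}\qquad\overline N\le C\Lambda^{61}e^K. \]
\end{theorem}

We first show that the small cells stay spread over the channels. It follows that the pool is usually well supplied. We then bound a high moment of the deficiency, which shows that almost all steps are ordinary.

\subsection*{Spreading of the Small Cells}
A block $B$ is \emph{unbalanced} if $m_\ell(B)<s(B)/2$ for some $\ell$. Time $n$ is \emph{regular} if $R_n\le M\Lambda^2$ and the unbalanced blocks have total mass at most $M\Lambda^{-9}$.

\begin{lemma}\label{lem:mix}
The event that time $n$ is not regular is negligible.
\end{lemma}

\begin{proof}
Fix $\ell$ and write $m=m_\ell$. Blocks of mass zero have $m=0$ and can be ignored. Both $m$ and $s$ sum to $M'$ over all blocks. Let
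\[ X_n=\sum_B(s(B)-m(B))^+, \]
summed over the blocks at time $n$. Merges do not increase $X$. By \eqref{eq:prop}, a split increases it by at most $\varepsilon_nS_n$. Hence
\begin{equation}\label{eq:slowX}
X_n\le X_{n-1}+5a.
\end{equation}
Let $T_1=2\lceil M\Lambda^7\rceil$. Let $\mathcal R$ be the event that $R_i\le M\Lambda^2$ for all $n\le i\le n+T_1$. We claim that, from any state,
\begin{equation}\label{eq:reset}
\E(X_{n+T_1};\mathcal R\mid\F_n)\le CaM\Lambda^8.
\end{equation}
To prove this, introduce an ideal quantity $\bar m$. It equals $m$ at time $n$, adds at merges, and divides in proportion to mass at splits. The expectations in the next two parts are conditional on $\F_n$.

\emph{The ideal quantity becomes uniform.} Put $d_B=\bar m(B)/s(B)\le2^L$ and
\[ H=\sum_Bs(B)(d_B-1)^2\le4M^{41}. \]
Splits preserve $H$. Merging blocks of masses $s,s'$ and densities $d,d'$ lowers it by $ss'(d-d')^2/(s+s')$. Step $i+1$ has a departure with probability $1-V_i$, and the first one is uniformly chosen. The mass-weighted mean of $d_B$ is $1$, so this departure lowers $H$ on average by at least
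\[ \frac{(1-V_i)\,s(\text{pool})}{2R_i}\sum_Bs(B)(d_B-d_{\text{pool}})^2\ge\frac{(1-V_i)(V_i-\omega)}{2R_i}H_i. \]
If $R_{i-1}\le M\Lambda^2$, Lemma~\ref{lem:dep}(c) shows that $V_i\in[\Lambda^{-3},1-\Lambda^{-3}]$ with conditional probability at least $1/2$. In that case
\[ \E(H_{i+1}\mid\F_{i-1})\le\bigl(1-c/(M\Lambda^5)\bigr)H_{i-1}. \]
Iterating gives $\E(H_{n+T_1};\mathcal R)\le4M^{41}e^{-c\Lambda^2}\le1/M$. By the Cauchy--Schwarz inequality, $\E(\sum_B|\bar m(B)-s(B)|;\mathcal R)\le1$ at time $n+T_1$.

\emph{The actual quantity stays close to it.} Let $\Delta=\sum_B(\bar m(B)-m(B))^+$, which is zero at time $n$. Merges do not increase $\Delta$. Let $\nu_i$ be the value of $\bar m$ on the pool at time $i$, and put
\[ \mu_i=\nu_{i-1}+\sum_{B\in D_i^*}\bar m(B). \]
By \eqref{eq:prop}, the split in step $i$ increases $\Delta$ by at most $\min(1,5a/U_i)\mu_i$. The variable $\mu_i$ is independent of $U_i$, and $\E\mu_i\le\E\nu_{i-1}+C$ by Lemma~\ref{lem:dep}(a).

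The new channel has mass at least $U_i-\omega$, and $S_i\le2$. So $\nu_i\le(1-(U_i-\omega)/2)\mu_i$, and therefore $\E\nu_i\le\frac45(\E\nu_{i-1}+C)$. As $\nu_n\le M$, the sum of $\E\mu_i$ over the $T_1$ steps is at most $CT_1$. Since $\E\min(1,5a/U_i)\le Ca\Lambda$, we obtain $\E\Delta_{n+T_1}\le Ca\Lambda T_1$. Now $X\le\Delta+\sum_B|\bar m(B)-s(B)|$ proves \eqref{eq:reset}.

\emph{From the mean to high probability.} Consider $\lceil\Lambda^2\rceil$ consecutive windows of length $T_1$, the last of which ends at time $n$. Outside a negligible event, $R_i\le M\Lambda^2$ throughout. Apply \eqref{eq:reset} and Markov's inequality to each window in turn. Outside a further event of probability at most $2^{-\Lambda^2}$, some window ends with $X\le2CaM\Lambda^8$. Then \eqref{eq:slowX} gives $X_n\le CaM\Lambda^9$.

A block with $m<s/2$ has $s\le2(s-m)^+$. Summing over the $L+1$ values of $\ell$ bounds the unbalanced mass by $CaM\Lambda^{10}\le M\Lambda^{-9}$.
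\end{proof}

\subsection*{Replenishment of the Pool}
A set $B$ is \emph{rich} if $m_\ell(B)\ge3a$ for all $\ell$. Any set containing a rich set is rich. Since $\Gamma(S_n)\le3$, a non-faulty step with a rich merged pool has $\rho_n\le1$. Put $t=\lceil\Lambda\rceil$.

\begin{lemma}\label{lem:rich}
\begin{enumerate}
\item[(a)] If time $n-1$ is regular, then
\[ \P(D_n\ne\emptyset\text{ and the merged pool is not rich}\mid\F_{n-1})\le C/\Lambda. \]
\item[(b)] Let $\Xi_n=w(V_n)$ if times $n-t,\dots,n-1$ are regular and the pool at time $n$ is not rich. Let $\Xi_n=0$ otherwise. Then $\E(\Xi_n\mid\F_{n-t})\le C/\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b=\Lambda^{-3}$. Call a step \emph{spoiled} if an unbalanced channel of size at least $b$ leaves in it. At a regular time there are at most $2M\Lambda^{-6}$ such channels. So, by Lemma~\ref{lem:dep}, the step $i$ following a regular time is spoiled with probability at most $C\Lambda^{-6}$, and has $V_i<b$ with probability at most $C/\Lambda$.

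Suppose that step $i$ is not spoiled, $D_i\ne\emptyset$ and $V_i\ge b$. The last channel to leave has size greater than $b$, so it is not unbalanced. The merged pool therefore has $m_\ell\ge b/4\ge3a$ for all $\ell$. This proves (a).

For (b), the last $t$ steps contain no departure with probability at most $\P(U_1+\dots+U_t\le1)=1/t!$. Suppose that they contain one, that none of them is spoiled, and that $V_n\ge b$. Let $i$ be the last step with a departure. Then $V_i\ge\dots\ge V_n\ge b$, and the merged pool of step $i$ has $m_\ell/s\ge b/8$. By \eqref{eq:prop}, the splits $i,\dots,n$ multiply this ratio by at least $(1-10a/b)^t\ge1/2$. So the pool at time $n$ has $m_\ell\ge b^2/32\ge3a$. Hence $\P(\Xi_n>0\mid\F_{n-t})\le C/\Lambda$.

Finally, if time $n-1$ is regular, Lemma~\ref{lem:dep}(c) gives
\[ \E(w(V_n)-1\mid\F_{n-1})\le C\Lambda^2a(K+1)\le C/\Lambda. \qedhere \]
\end{proof}

\subsection*{A Moment Bound for the Deficiency}
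If $S_n<U_n$, then $V_n<\omega$. By Lemma~\ref{lem:dep}(c) and $\limsup\E R_n\le CM$, this has limiting probability at most $C\omega$. So, by \eqref{eq:life},
\begin{equation}\label{eq:over}
\limsup_n\P(\text{an overflowing or initial channel is present at time }n)\le CM^{-9}.
\end{equation}
Any other channel uses at most one slot. Markov's inequality for $R_n$ now shows that step $n$ is faulty with limiting probability at most $CM^{-9}$.

\begin{proposition}\label{prop:main}
$\limsup_n\P(\text{step $n$ is not ordinary})\le C/M$.
\end{proposition}

\begin{proof}
Define $Y_n=\rho_n^q$ if step $n$ is ordinary, and $Y_n=M$ otherwise. Give the initial pool and the initial channels nonpositive indices and the value $Y=M$. Since $e^{qK/2}=M$, every non-faulty step has $Y_n=\min(\rho_n^q,M)$. It suffices to show that $\limsup\E Y_n\le C$.

We first show that every non-faulty step satisfies
\begin{equation}\label{eq:rec}
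Y_n\le C_2\Bigl(w(S_n)Y_{n-1}+w(S_n)^2\sum_{i\in D_n}Y_i\Bigr),\qquad C_2=2e^4.
\end{equation}
This is trivial if one of the $Y$'s on the right equals $M$. Otherwise each block $B$ that makes up the merged pool was produced by an ordinary step $i$. It has $j=1$ if it is the old pool and $j=2$ if it is a channel. Since $s(B)\le S_n$ and $\Gamma(s)/s$ decreases, \eqref{eq:reserve} gives
\[ r(B)\ge(1-a)^2\frac a{\rho_i}\,\frac{\Gamma(\ph^jS_n)}{\ph^jS_n}\,s(B). \]
By \eqref{eq:union}, $\rho_n$ is at most the largest of the numbers $(1-a)^{-2}\rho_i\,\ph^j\Gamma(S_n)/\Gamma(\ph^jS_n)$. Raising to the power $q$ and using \eqref{eq:loss} and $(1-a)^{-2q}\le2$ proves \eqref{eq:rec}.

In a non-faulty step $S_n\ge U_n$ and $S_n\ge V_{n-1}-\omega$. Since $2\omega\le ae^{-K}$, it follows that
\begin{equation}\label{eq:w}
w(S_n)\le w(U_n),\qquad w(S_n)\le2w(V_{n-1}).
\end{equation}

Fix the constant $\theta=8C_2$, and put
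\[ y_n=\E(Y_ne^{\theta V_n}),\qquad y=\limsup_ny_n\le e^\theta M. \]
Let $\mathcal E_n$ be the event that step $n$ is not faulty, times $n-1-t,\dots,n-1$ are regular, and the merged pool is not rich. A non-faulty step with a rich merged pool has $Y_n\le1$. So, by Lemma~\ref{lem:mix} and the bound on faulty steps, the complement of $\mathcal E_n$ contributes at most $2e^\theta$ to $y$. On $\mathcal E_n$ we apply \eqref{eq:rec} and estimate three terms.

\emph{The old pool, with no departure.} Write $V=V_{n-1}$. Here $U_n\le V$ and $V_n=V-U_n$. Moreover
\[ w(V)\int_0^Ve^{\theta(V-u)}\,du\le e^{\theta V}w(V)\min(V,1/\theta)\le e^{\theta V}/\theta. \]
By \eqref{eq:w}, this term contributes at most $2C_2y_{n-1}/\theta=y_{n-1}/4$.

\emph{The old pool, with a departure.} Write $w(S_n)\le1+(w(U_n)-1)$. Lemma~\ref{lem:rich}(a) and $\E(w(U_n)-1)\le a(K+1)$ bound the contribution by $Cy_{n-1}/\Lambda$.

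\emph{The departing channels.} On $\mathcal E_n$ the pool at time $n-1$ is not rich, so \eqref{eq:w} gives $w(S_n)^2\le2w(U_n)\Xi_{n-1}$. Let $\Psi_n$ be the sum of $Y_i$ over the channels present at time $n$. Replace $D_n$ by $D_n^*$, which is independent of $U_n$. By Lemma~\ref{lem:dep}(a) and $\E w(U_n)\le2$, the contribution is at most $(C/M)\E(\Psi_{n-1}\Xi_{n-1})$. Now
\[ \Psi_{n-1}\le\Psi_{n-1-t}+\sum_{i=n-t}^{n-1}Y_i,\qquad\Xi_{n-1}\le e^K. \]
So Lemma~\ref{lem:rich}(b) bounds the contribution by
\[ \frac CM\Bigl(\frac{\E\Psi_{n-1-t}}\Lambda+e^K\sum_{i=n-t}^{n-1}y_i\Bigr). \]
Each $Y_i$ is known when channel $i$ is admitted, so \eqref{eq:life} gives $\limsup\E\Psi_n\le CMy$. In the limit the contribution is at most $C(1/\Lambda+te^K/M)y$.

Altogether $y\le2e^\theta+y/2$ for large $M$. Since $y$ is finite, $y\le4e^\theta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}
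The number $F_n$ is at most one more than the number of cuts. There are three kinds of cut.

Cell endpoints number at most $(L+1)\lceil kM\rceil\le CM\Lambda^{61}e^K$.

A cut inside a cell cannot be created in an ordinary step, which takes only whole pieces. Any other step creates at most $L+1$ such cuts. By Proposition~\ref{prop:main} and \eqref{eq:cuts}, their limiting mean number is at most $C(L+1)M$.

Inside the annex, each step creates at most two cuts. When no overflowing or initial channel is present, the annex holds at most $2R_n$ cuts. Otherwise it holds at most $2\lceil M^3\rceil$ cuts created in the last $\lceil M^3\rceil$ steps, together with older ones. By Lemma~\ref{lem:heal}, the limiting mean number of older ones is at most $CM^2e^{-cM}$. With \eqref{eq:over}, the annex contributes at most $CM$.

This proves the bound on $\E F_n$. Given $\F_i$, channel $i$ survives $T$ steps with probability at least $1/2$. Therefore
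\[ \frac T2\sum_{i=1}^n\E N_i\le\sum_{m=1}^{n+T}\E F_m, \]
and the bound on $\overline N$ follows from $T\ge cM$. \qed

\section{Conclusions}\label{sec:conc}

In the saturated model of \cite{CRSTZ}, with uniform sizes and exponential residence times, the optimal online cost is $\exp\sqrt{2\ln\ph\ln(1/\alpha)}$ up to logarithmic factors. The linear growth observed for scanning rules can therefore be avoided. Growth faster than every power of $\ln(1/\alpha)$ cannot. It is caused by rare runs of small requests, whose cuts remain long after the requests have gone.

Several questions remain. The power of $\ln(1/\alpha)$ is undetermined, and a version of the algorithm with moderate constants would be of practical interest. With look-ahead, Theorems~\ref{thm:look} and~\ref{thm:upper} show that the optimal cost is $\exp(\Theta(\sqrt{\ln(1/\alpha)}))$, but the constant in the exponent is open. Finally, for size densities proportional to $s^{\beta-1}$, the informal argument of the introduction suggests replacing $1/\ph$ by the root of $x^\beta+x^{\beta+1}=1$. We have not proved this.

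\appendix
\section{Proof of Lemma~\ref{lem:Gamma}}

Put $\sigma=\ln(a/s)$. For $2\le\sigma\le K-2$,
\[ \Gamma'(s)=e^{\sigma^2/(2K)}\Bigl(1-\frac\sigma K\Bigr)>0,\qquad
\frac{d\Gamma'}{d\sigma}=\frac{e^{\sigma^2/(2K)}}K\Bigl(\sigma\Bigl(1-\frac\sigma K\Bigr)-1\Bigr)\ge0. \]
So $\Gamma$ is increasing and concave, and its extension is too. The tangent at $\sigma=2$ has slope $\gamma=e^{2/K}(1-2/K)\in[1/2,1]$ and intercept $(2/K)e^{2/K-2}a\le\gamma a$. The tangent at $\sigma=K-2$ has slope at most $e^{K/2}$ and intercept $\gamma ae^{-K/2}$. Concavity now gives all the assertions except \eqref{eq:loss}.

Let $\vartheta(s)=1-s\Gamma'(s)/\Gamma(s)$. It equals $\sigma/K$ in the middle range. It is at most $2/K$ for larger $s$ and at most $1$ for smaller $s$. In all cases $\vartheta(s)\le(2+\ln w(s))/K$. Since $w$ is nonincreasing,
\[ \ln\frac{\ph^j\Gamma(s)}{\Gamma(\ph^js)}=\int_s^{\ph^js}\vartheta(x)\,\frac{dx}x\le\frac{j\ln\ph}K\,\bigl(2+\ln w(s)\bigr). \]
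Multiplying by $q=K/\ln\ph$ gives \eqref{eq:loss}. \qed

\end{document}
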